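# A Dichotomy for Exact Learning of ELI Queries under Expressive Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the $\mathcal{SHI}$ ontologies under which $\mathcal{ELI}$ queries (ELIQs) can be learned from few membership queries. If a fixed ontology is *convex*, that is, entails no proper disjunction of ELIQs, then linearly many examples characterize each ELIQ and polynomially many membership queries identify it. Under every other ontology, both numbers are exponential. In $\mathcal{ALCHI}$, convexity is also equivalent to polynomial time learnability at every bounded query depth. At unbounded depth, we obtain frontiers of polynomial size and polynomial time learning under every first-order rewritable $\mathcal{ELHI}_\bot$ ontology. It follows that a Boolean DL-Lite ontology with role inclusions admits polynomial time learning if and only if it is equivalent to a Horn ontology.

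## 1 Introduction

When data is queried through an ontology, the answers depend on domain knowledge as much as on the query, and writing the intended query takes expertise. Exact learning [Angluin, 1987] offers help. A learner shows an ABox and an individual to a domain expert, who says whether the individual should be an answer. From these *membership queries*, the learner must recover the query that the expert has in mind. We consider $\mathcal{ELI}$ queries (ELIQs), the unary conjunctive queries (CQs) that have the shape of a tree.

Funk, Jung and Lutz [2022a] proved that ELIQs can be learned in this way in polynomial time under $\textit{DL-Lite}^{\mathcal H}$ ontologies and restricted $\textit{DL-Lite}^{\mathcal F}$ ontologies. Their tool is the *frontier* of a query, a complete set of its least general generalizations. They also showed that frontiers become exponential once the ontology language has conjunction. At the level of languages, this leaves little room for more. But their lower bound uses ontologies that grow with the query, whereas an application typically has one ontology and many queries.

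This paper asks which *individual* ontologies support learning. We answer the question for $\mathcal{SHI}$, which has full Boolean operators, inverse roles, role inclusions and transitivity. Call an ontology $\mathcal O$ *convex* if, for all $\mathcal{ELI}$ concepts $C,D_1,\dots,D_k$ with $k\ge1$,
$$\mathcal O\models C\sqsubseteq D_1\sqcup\dots\sqcup D_k\quad\text{implies}\quad \mathcal O\models C\sqsubseteq D_i\text{ for some } i .$$

**Theorem 1.** *For every $\mathcal{SHI}$ ontology $\mathcal O$, the following are equivalent:*

1. *$\mathcal O$ is convex;*
2. *every satisfiable ELIQ $q$ is uniquely characterized w.r.t. $\mathcal O$ by $O(|q|)$ examples;*
3. *ELIQs are learnable under $\mathcal O$ with polynomially many membership queries.*

*If $\mathcal O$ is formulated in $\mathcal{ALCHI}$, they are also equivalent to:*

4. *for every $d$, the ELIQs of depth at most $d$ are polynomial time learnable under $\mathcal O$ from membership queries.*

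*If $\mathcal O$ is not convex, then there are ELIQs of size $O(n)$ that require $2^n$ examples and $2^n$ membership queries.*

Thus there is no intermediate behavior. Conjunction, recursion and inverse roles do not make the number of queries exponential, while any proper disjunction does, even the single axiom $\top\sqsubseteq A\sqcup B$. The lower bound needs no complexity assumption.

In Point 3, the ABoxes shown to the expert can be exponentially large, and we prove that this is unavoidable for some convex ontologies. We then show that polynomial time is attainable at all depths under every first-order (FO) rewritable $\mathcal{ELHI}_\bot$ ontology, by a new frontier construction. For $\textit{DL-Lite}^{\mathcal H}_{\mathrm{bool}}$, this yields a polynomial time dichotomy without any restriction on the queries.

The ontology is fixed throughout, and constants depend on it. An exponential dependence is necessary [Funk et al., 2021; 2022a]. Our results therefore do not subsume the DL-Lite bounds of Funk et al., which are polynomial in the ontology as well.

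The appendix contains the proofs that are omitted from the main text.

**Related Work.** Without ontologies, ten Cate and Dalmau [2021] construct polynomial frontiers and use them for learning. Learning under Horn ontologies with additional equivalence queries is studied in [Funk et al., 2021; 2022b], see also [Funk, 2025]. Closest to Point 2 is the work of Jung et al. [2023], who obtain unique characterizations of ELIQs under $\mathcal{ALCHI}$ ontologies by an exponential, type-based construction. They also show that finite frontiers need not exist under $\mathcal{EL}$ ontologies, so Point 3 cannot be proved with frontiers. Other characterizability results under background theories appear in [ten Cate et al., 2023; 2024].

Classifying individual ontologies is an approach due to Lutz and Wolter [2017], who study data complexity. Their notion of materializability implies convexity. By their results, and unless P = NP, the $\mathcal{ALCI}$ ontologies with tractable query evaluation form a proper subclass of the convex ones.

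## 2 Preliminaries

**Ontologies and ABoxes.** We use standard syntax and semantics [Baader et al., 2017]. A *role* is a role name $r$ or its inverse $r^-$. *Concepts* are built from $\top$ and concept names with $\neg$, $\sqcap$ and $\exists R$. Those without $\neg$ are *$\mathcal{ELI}$ concepts*.

A *$\mathcal{SHI}$ ontology* $\mathcal O$ is a finite set of concept inclusions (CIs), role inclusions (RIs) and transitivity declarations. We assume that it has a model. The relation $\sqsubseteq^*$ is the reflexive transitive closure of the RIs and their inverses. A role is *transitive* if it or its inverse is declared so. We use the following fragments, all without transitivity.

- $\mathcal{ALCHI}$ has no further restriction.
- In a *positive* ontology, all CIs have the form $C\sqsubseteq D_1\sqcup\dots\sqcup D_k$ with $\mathcal{ELI}$ concepts $C,D_i$ and $k\geq 0$. In $\mathcal{ELHI}_\bot$, additionally $k\le1$.
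- $\textit{DL-Lite}^{\mathcal H}_{\mathrm{bool}}$, written in clausal form, consists of the positive ontologies in which the $D_i$ and the conjuncts of $C$ are *basic*, that is, of the form $\top$, $A$ or $\exists R.\top$. In $\textit{DL-Lite}^{\mathcal H}_{\mathrm{horn}}$, additionally $k\le 1$.

We identify ABoxes with finite interpretations and $r^-(a,b)$ with $r(b,a)$. Disjoint unions of models of $\mathcal O$ are models of $\mathcal O$.

**Queries.** An *ELIQ* $q$ is an $\mathcal{ELI}$ concept, which we also view as a tree-shaped CQ or ABox with root $x_0$. Its size $|q|$ counts each concept name and each role as one symbol. We write $\mathcal A,\mathcal O\models q(a)$ if $a$ is a certain answer to $q$. For unary CQs, $p\subseteq_{\mathcal O}q$ means $p,\mathcal O\models q(x_0)$. For ELIQs, this is the same as $\mathcal O\models p\sqsubseteq q$. Satisfiability and equivalence are always w.r.t. $\mathcal O$.

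A CQ $p$ *generalizes* $q$ if $q\subseteq_{\mathcal O}p$ and $p\not\subseteq_{\mathcal O}q$. A *frontier* of $q$ is a set $\mathcal F$ of CQs that generalize $q$ such that every ELIQ $p$ that generalizes $q$ satisfies $p'\subseteq_{\mathcal O}p$ for some $p'\in\mathcal F$. These are the CQ-frontiers of Funk et al. [2022a].

**Examples and Learning.** An *example* is a pair $(\mathcal A,a)$. It is *positive* for $q$ if $\mathcal A,\mathcal O\models q(a)$, and *negative* otherwise. A set of examples *uniquely characterizes* $q$ if every ELIQ that classifies them as $q$ does is equivalent to $q$.

A learner is given a finite signature $\Sigma\supseteq\mathsf{sig}(\mathcal O)$ with $|\Sigma|\ge2$. It must output an ELIQ equivalent to an unknown satisfiable $\Sigma$-ELIQ $q_T$. A *membership query* asks whether an example is positive for $q_T$. No other queries, seed query or size bound are available. "Polynomial" refers to $|q_T|+|\Sigma|$. As in [Funk et al., 2021], $\Sigma$ may contain symbols that $\mathcal O$ does not constrain.

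**Types.** For a concept or ontology $X$, let $\mathsf{cl}(X)$ be the set of all subconcepts of $X$, together with $\exists T.C$ for every subconcept $\exists R.C$ and every transitive $T\sqsubseteq^*R$. For an ELIQ $q$, this is a set of $O(|q|)$ ELIQs.

For a set $\Gamma$ of concepts, the *$\Gamma$-type* of an element of a model of $\mathcal O$ is the set of members of $\Gamma$ that it satisfies. Let $\kappa$ be the number of $\mathsf{cl}(\mathcal O)$-types. A type *admits* an ELIQ $p$ if some element of that type, in some model of $\mathcal O$, satisfies $p$. The next lemma is a standard filtration.

**Lemma 1.** *Let $\Gamma=\mathsf{cl}(\mathcal O)\cup\mathsf{cl}(q)$ for a $\Sigma$-ELIQ $q$. There is a finite model $\mathcal M_\Gamma$ of $\mathcal O$ whose elements are the $\Gamma$-types, and in which each element $t$ has type $t$ and satisfies every $\Sigma$-ELIQ that $t$ admits.*

We use convexity in the following equivalent form.

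**(C)** For every satisfiable ELIQ $p$ and finite set $\Theta$ of ELIQs, some element of a model of $\mathcal O$ satisfies $p$ and exactly those $E\in\Theta$ with $p\subseteq_{\mathcal O}E$.

For positive ontologies, convexity has a simple meaning.

**Lemma 2.** *A positive ontology $\mathcal O$ is convex iff, for each of its CIs $C\sqsubseteq D_1\sqcup\dots\sqcup D_k$ with $k\ge1$, it entails some $C\sqsubseteq D_i$. This holds iff $\mathcal O$ is equivalent to an $\mathcal{ELHI}_\bot$ ontology, and it is decidable in exponential time.*

## 3 Frontiers in $\mathcal{ELHI}_\bot$

An ontology $\mathcal O$ is *FO-rewritable* if the certain answers to each ELIQ are FO-definable over ABoxes. We need only a consequence of this, of a kind familiar from [Bienvenu et al., 2013]. Call $\mathcal O$ *$\ell$-local* if, for every concept $C\ne\bot$ occurring in $\mathcal O$ and every satisfiable ELIQ $p\subseteq_{\mathcal O}C$, the restriction of $p$ to depth $\ell$ is also contained in $C$. It is *local* if it is $\ell$-local for some $\ell$.

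**Theorem 2.** *Every FO-rewritable $\mathcal{ELHI}_\bot$ ontology is local. Under a local $\mathcal{ELHI}_\bot$ ontology, every satisfiable ELIQ $q$ has a frontier of size polynomial in $|q|$.*

We may assume that $\mathcal O$ is in *normal form*. This means that its CIs have the shapes
$$A_1\sqcap\dots\sqcap A_m\sqsubseteq B,\qquad A_1\sqcap\dots\sqcap A_m\sqsubseteq\bot,\qquad \exists R.A\sqsubseteq B,\qquad A\sqsubseteq\exists R.B,$$
where $m\geq0$ and $A,A_i,B$ are concept names. Locality is then needed for concept names only. Appendix B gives the reduction.

**Universal Models.** A *label* is a set $\sigma$ of concept names from $\mathcal O$ whose conjunction is satisfiable and entails no concept name outside $\sigma$. Write $\sigma\to_R\tau$ if, for all $\exists S.A\sqsubseteq B$ in $\mathcal O$,

- $R\sqsubseteq^*S$ and $A\in\tau$ imply $B\in\sigma$, and
- $R^-\sqsubseteq^*S$ and $A\in\sigma$ imply $B\in\tau$.

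An ABox is *saturated* if the set $\mathsf{lab}(a)$ of names from $\mathcal O$ asserted for each individual $a$ is a label, and $\mathsf{lab}(a)\to_r\mathsf{lab}(b)$ for each assertion $r(a,b)$. A satisfiable ABox becomes saturated when all entailed concept name assertions are added. Deleting role assertions or individuals preserves saturation.

For a CI $\alpha=A\sqsubseteq\exists R.B$ and a label $\sigma\ni A$, let $\sigma\alpha$ be the set of concept names entailed by $B\sqcap\exists R^-.\bigsqcap\sigma$. The *universal model* $\mathcal U_{\mathcal A}$ of a saturated ABox $\mathcal A$ is built from $\mathcal A$ as follows. Recursively, give every element $u$ a new $R$-successor $u\alpha$ with label $\mathsf{lab}(u)\alpha$, for each such $\alpha$ with $A\in\mathsf{lab}(u)$. Then close under the RIs. The element $a\alpha_1\cdots\alpha_m$ has *level* $m$. We use two facts.

**(U1)** $\mathcal U_{\mathcal A}$ is a model of $\mathcal A$ and $\mathcal O$. For every CQ $q$, we have $\mathcal A,\mathcal O\models q(a)$ iff $q$ maps homomorphically to $\mathcal U_{\mathcal A}$ with $x_0\mapsto a$.

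**(U2)** If $\mathcal B$ is saturated, every homomorphism $g:\mathcal B\to\mathcal U_{\mathcal A}$ extends to $\mathcal U_{\mathcal B}$ by $g(u\alpha)=g(u)\alpha$. The extension maps elements of positive level to elements of positive level.

An example $(\mathcal A,a)$ is *minimal for* an ELIQ $q_T$ if $\mathcal A$ is saturated and connected, the example is positive for $q_T$, and deleting any role assertion makes it negative.

**Lemma 3.** *Let $(\mathcal A,a)$ be minimal for $q_T$. Then $|\mathsf{ind}(\mathcal A)|\le|\mathsf{var}(q_T)|$. If $(\mathcal B,b)$ is saturated and positive for $q_T$, then the image of every homomorphism $\mathcal B\to\mathcal U_{\mathcal A}$ with $b\mapsto a$ contains $\mathsf{ind}(\mathcal A)$.*

Now let $q$ be an ELIQ that is minimal for some $q_T$. For a child $y$ of a variable $x$, let $R_y(x,y)$ be the atom that joins them. The *requirements* of $x$ are its children and the concept names $A$ with $A(x)\in q$.

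We construct an ABox $\mathcal F_k(q)$ from copies of the elements of $\mathcal U_q$. Much as in [ten Cate and Dalmau, 2021], a copy records a place where $q$ fails to match. It also records a label, which bounds what the ontology may derive there.

**Step 1: Copy.** The individuals are the triples $(u,\sigma,\delta)$ such that

- $u$ is an element of $\mathcal U_q$ of level at most $k$,
- $\sigma\subseteq\mathsf{lab}(u)$ is a label, and
- either $\delta=\circ$, or $u\in\mathsf{var}(q)$ and $\delta$ is a requirement of $u$ with $\delta\notin\sigma$.

Such an individual carries the names in $\sigma$ and all names $A\notin\mathsf{sig}(\mathcal O)$ with $A(u)\in q$ and $A\neq\delta$.

**Step 2: Connect.** Let $b=(u,\sigma,\delta)$ and $b'=(v,\tau,\delta')$. Call $R(b,b')$ *blocked* if $\delta=v$, $\delta'=\circ$ and $R\sqsubseteq^*R_v$. Include $R(b,b')$ if $R(u,v)\in\mathcal U_q$, $\sigma\to_R\tau$, and neither $R(b,b')$ nor $R^-(b',b)$ is blocked.

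The ABox $\mathcal F_k(q)$ is saturated and can be computed in time $\mathrm{poly}(|q|)\cdot2^{O(k)}$. Projection to the first component is a homomorphism $\pi:\mathcal F_k(q)\to\mathcal U_q$. The *tips* of $\mathcal F_k(q)$ are its individuals $(x_0,\sigma,\delta)$ with $\delta\ne\circ$.

**Example 1.** Let $\mathcal O=\{A\sqsubseteq\exists r.A,\ \exists r.A\sqsubseteq A\}$ and $q=A$. Then $\mathcal U_q$ is an infinite $r$-path. Each of its first $k+1$ elements gets copies labeled $\emptyset$ and $\{A\}$. All $r$-edges between consecutive levels are present, except those from label $\emptyset$ to label $\{A\}$. The only tip is an answer to $(\exists r.)^i\exists r^-.A$ for $1\le i\le k$, but not for $i>k$, and all these ELIQs generalize $q$. This ontology is not local.

**Lemma 4.**

1. *For every tip $b$, the example $(\mathcal F_k(q),b)$ is negative for $q$.*
2. *Let $p$ be an ELIQ that generalizes $q$. Assume that $p$ has depth at most $k$, or that $k\geq 1$ and $\mathcal O$ is $(k-1)$-local. Then $(\mathcal F_k(q),b)$ is positive for $p$ for some tip $b$.*

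If $\mathcal O$ is $\ell$-local, the examples $(\mathcal F_{\ell+1}(q),b)$ with $b$ a tip, read as CQs, thus form a frontier of $q$.

## 4 Uniquely Characterizing ELIQs

We return to arbitrary $\mathcal{SHI}$ ontologies. Frontiers may now be infinite, but convexity suffices to cover all generalizations of an ELIQ by few negative examples.

**Theorem 3.** *Let $\mathcal O$ be a convex $\mathcal{SHI}$ ontology. For every satisfiable ELIQ $q$, one can compute a unique characterization that has one positive example and at most $\kappa\,|\mathsf{cl}(q)|$ negative examples.*

The positive example is $(q,x_0)$. Any ELIQ for which it is positive is equivalent to $q$ or generalizes $q$. The following lemma supplies negative examples that exclude the second case. Its proof groups the generalizations by a smallest part of $q$ that follows from $q$ but not from them.

**Lemma 5.** *Let $\mathcal O$ be convex and $q$ satisfiable. One can compute at most $\kappa\,|\mathsf{cl}(q)|$ finite pointed models of $\mathcal O$ such that $q$ holds in none of them and every ELIQ that generalizes $q$ holds in one of them.*

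Without convexity, such a cover always has to be exponential.

**Theorem 4.** *Let $\mathcal O$ be a $\mathcal{SHI}$ ontology that is not convex. For every $n\geq1$, there are a satisfiable ELIQ $q$ and $\mathsf{sig}(q)$-ELIQs $p_w$, $w\in\{0,1\}^n$, that generalize $q$ and satisfy*
$$p_w\sqcap p_{w'}\subseteq_{\mathcal O}q\qquad\text{for all } w\ne w'.$$
*One can achieve any one of the following:*

1. *$|q|=O(n)$;*
2. *$|q|=O(n\log n)$, with a signature that does not depend on $n$;*
3. *$|q|=O(n^2)$, with a bound on the depth of $q$ and all $p_w$ that does not depend on $n$.*

An example that distinguishes $p_w$ from $q$ is negative for $q$ and positive for $p_w$, and no example does this for two words $w$. Consequently, every unique characterization and every frontier of $q$ has at least $2^n$ members.

The proof has to express a disjunction inside an ELIQ. We abbreviate $\exists r.\exists r^-.C$ by $\Diamond_rC$, and call two elements *$r$-mates* if they have a common $r$-successor. Thus $\Diamond_rC$ says that some $r$-mate satisfies $C$. Every element with an $r$-successor is its own $r$-mate.

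**Lemma 6.** *Let $\psi_1,\dots,\psi_m$ be ELIQs of total size $s$. There are ELIQs $K$ and $Z$, built from the $\psi_j$ and a set $\Delta$ of new symbols, with the following properties.*

1. *The inclusion $K\sqcap\psi_j\sqsubseteq Z$ is valid for every $j$.*
2. *Call an element of an interpretation* clean *if its connected component in the $\Delta$-reduct is isomorphic, as a pointed structure, to that of the root of $K$. Every clean element that satisfies $Z$ satisfies some $\psi_j$.*
3. *All atoms at the roots of $K$ and $Z$ use symbols from $\Delta$.*

*They can be chosen of size $O(s)$ with $|\Delta|=3$. Alternatively, they can be chosen of size $O(ms)$ and of depth at most four more than the largest depth of a $\psi_j$.*

Choose a violation $\mathcal O\models C\sqsubseteq D_1\sqcup\dots\sqcup D_k$ of convexity with $k$ as small as possible. Then $k\geq2$. As in the coNP-hardness proof of Lutz and Wolter [2017], copies of $C$ that are linked only by fresh roles make independent choices.

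Take fresh role names $e$ and $a_{i,b}$ for $1\le i\le n$ and $b\in\{0,1\}$. Let $K$ and $Z$ be given by Lemma 6 for the $n(k-1)^2$ ELIQs
$$\Diamond_e\exists a_{i,0}.D_j\ \sqcap\ \Diamond_e\exists a_{i,1}.D_l\qquad(1\le i\le n,\ \ 2\le j,l\le k).\tag{1}$$
Put
$$P=\bigsqcap_{i,b}\exists a_{i,b}.(C\sqcap D_1),$$
and let $P_{i,b}$ be $P$ with the conjunct for $(i,b)$ weakened to $\exists a_{i,b}.C$. Define
$$q=K\sqcap P\sqcap\Diamond_e(P\sqcap Z),\qquad\quad p_w=K\sqcap P\sqcap\bigsqcap_{i=1}^n\Diamond_e(P_{i,w_i}\sqcap Z).$$

Each weakened copy of $C$ has two options. If it chooses $D_1$, it restores $q$. Otherwise it supplies one half of a query (1). Two matching halves make $Z$ true at the root, and then the root itself is the $e$-mate that $q$ asks for.

**Lemma 7.** *The ELIQ $q$ is satisfiable, every $p_w$ generalizes $q$, and $p_w\sqcap p_{w'}\subseteq_{\mathcal O}q$ for $w\neq w'$.*

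The two choices in Lemma 6 give Points 1 and 3 of Theorem 4. For Point 2, take the first choice and replace the restrictions $\exists a_{i,b}$ by distinct sequences of $\lceil\log_22n\rceil$ restrictions over two fresh role names. The proof of Lemma 7 applies unchanged.

Theorem 3 bounds the number of examples. Their size cannot be bounded polynomially in general, so the locality hypothesis of Theorem 2 cannot be dropped either.

**Theorem 5.** *There are an $\mathcal{EL}$ ontology and ELIQs of size $O(n^2)$ over a fixed signature whose unique characterizations all have total size at least $2^{n/2}$.*

## 5 Learning ELIQs under Ontologies

Suppose that a learner asks fewer than $2^n$ queries when the target is the ELIQ $q$ of Theorem 4. Then some target $p_w$ produces the same answers, and the learner fails on one of the two. This proves the lower bounds in Theorem 1. It remains to provide the learners.

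**Theorem 6.** *Under every convex $\mathcal{SHI}$ ontology, ELIQs are learnable with $O(|q_T|^3\log|\Sigma|)$ membership queries.*

We follow the halving method, see [Hegedüs, 1995]. Small characterizations do not by themselves imply learnability, and the additional ingredient is that an entailment never needs many premises.

**Lemma 8.** *Let $\mathcal O$ be convex, and let $p_1\sqcap\dots\sqcap p_m$ be a satisfiable conjunction of ELIQs that is contained in an ELIQ $q$. Then the conjunction of some at most $\kappa(|\mathsf{cl}(q)|+1)$ of the $p_i$ is contained in $q$.*

Together with Lemma 5, this yields an informative membership query for every set of candidates.

**Lemma 9.** *Let $\mathcal O$ be convex. Let $V$ be a finite set of at least two pairwise inequivalent satisfiable ELIQs with $|\mathsf{cl}(q)|<N$ for all $q\in V$, and put $\varepsilon=1/(8\kappa^2N^2)$. Then there is a satisfiable conjunction $p$ of members of $V$ such that the fraction of $q\in V$ with $p\subseteq_{\mathcal O}q$ lies in $[\varepsilon,1-\varepsilon]$.*

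The learner for Theorem 6 works in phases $n=1,2,4,\dots$. In phase $n$, it starts with the set $V$ of all satisfiable $\Sigma$-ELIQs of size at most $n$, up to equivalence. While $|V|\ge2$, it finds a conjunction $p$ as in Lemma 9 by exhaustive search, asks the membership query $(p,x_0)$, and discards the candidates that disagree with the answer. It then asks the examples of Theorem 3 for the one remaining candidate, and outputs the candidate if all answers agree with it.

Any output is correct, and the first phase with $n\ge|q_T|$ succeeds if it is reached. Since $1/\varepsilon=O(n^2)$ and $\log|V|=O(n\log|\Sigma|)$, Theorem 6 follows.

We now turn to running time.

**Theorem 7.** *The following hold for learning from membership queries.*

1. *Under every local $\mathcal{ELHI}_\bot$ ontology, ELIQs are polynomial time learnable.*
2. *Under every $\mathcal{ELHI}_\bot$ ontology, ELIQs of a given depth bound $d$ are learnable in time $\mathrm{poly}(|q_T|+|\Sigma|)\cdot2^{O(d)}$.*
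3. *Under every convex $\mathcal{ALCHI}$ ontology and for every fixed $d$, ELIQs of depth at most $d$ are polynomial time learnable.*

For Points 1 and 2, let $\mathcal O$ be in normal form. We take $k=\ell+1$ if $\mathcal O$ is $\ell$-local and $k=d$ if a depth bound is given. The outer loop and the subroutine $\mathsf{treeify}$ follow [ten Cate and Dalmau, 2021; Funk et al., 2022a].

The algorithm starts from the saturated ABox $\mathcal A_0$ whose individuals are the labels. An individual $\sigma$ carries the names in $\sigma$ and all concept names in $\Sigma\setminus\mathsf{sig}(\mathcal O)$. The role assertions are all $r(\sigma,\tau)$ with $r\in\Sigma$ and $\sigma\to_r\tau$. The saturation of $q_T$ maps to $\mathcal A_0$ by $x\mapsto\mathsf{lab}(x)$, so some example $(\mathcal A_0,\sigma)$ is positive.

> **Algorithm 1.** Learning ELIQs under $\mathcal{ELHI}_\bot$ ontologies
>
> 1. Find a label $\sigma$ such that $(\mathcal A_0,\sigma)$ is positive.
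> 2. Set $q:=\mathsf{treeify}(\mathcal A_0,\sigma)$.
> 3. While $(\mathcal F_k(q),b)$ is positive for some tip $b$, set $q:=\mathsf{treeify}(\mathcal F_k(q),b)$.
> 4. Return $q$.

**The treeify subroutine.** Its input is a saturated positive example $(\mathcal A,a)$. To *minimize* the example, go through the role assertions and delete each one whose removal keeps the example positive. Then restrict to the component of $a$.

The subroutine first minimizes. If the result has a cycle, where loops and parallel assertions count as cycles, it picks an assertion $r(b,c)$ on the cycle. It takes two copies $\mathcal A\times\{0\}$ and $\mathcal A\times\{1\}$ and replaces the two copies of that assertion by $r((b,0),(c,1))$ and $r((b,1),(c,0))$. It minimizes this ABox with distinguished individual $(a,0)$, and repeats until no cycle is left.

**Lemma 10.** *The call $\mathsf{treeify}(\mathcal A,a)$ takes time polynomial in $|\mathcal A|+|q_T|+|\Sigma|$. It returns an ELIQ that is minimal for $q_T$ and maps homomorphically to $(\mathcal A,a)$.*

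Point 3 is reduced to Point 2 by a Horn approximation of bounded depth, in the spirit of [Bötcher et al., 2019]. Let $\mathcal O_d$ consist of the RIs of $\mathcal O$ and all CIs $C\sqsubseteq D$ and $C\sqsubseteq\bot$ that $\mathcal O$ entails, where $C$ and $D$ are $\mathsf{sig}(\mathcal O)$-ELIQs of depth at most $2d$. Up to logical equivalence, this is a finite $\mathcal{ELHI}_\bot$ ontology.

**Lemma 11.** *Let $\mathcal O$ be a convex $\mathcal{ALCHI}$ ontology. For all ELIQs $p,q$ of depth at most $d$, we have $p\subseteq_{\mathcal O}q$ iff $p\subseteq_{\mathcal O_d}q$.*

Theorem 1 now follows from Theorems 3, 4, 6 and 7. For Boolean DL-Lite, no depth bound is needed.

**Corollary 1.** *For every $\textit{DL-Lite}^{\mathcal H}_{\mathrm{bool}}$ ontology $\mathcal O$, the following are equivalent:*

1. *$\mathcal O$ is equivalent to a $\textit{DL-Lite}^{\mathcal H}_{\mathrm{horn}}$ ontology;*
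2. *satisfiable ELIQs have frontiers of polynomial size;*
3. *satisfiable ELIQs have unique characterizations of polynomial size;*
4. *ELIQs are polynomial time learnable from membership queries.*

Indeed, $\textit{DL-Lite}^{\mathcal H}_{\mathrm{horn}}$ ontologies are FO-rewritable [Artale et al., 2009]. So Point 1 implies Points 2 and 4 by Theorems 2 and 7, and a frontier of $q$ together with $(q,x_0)$ is a unique characterization. If Point 1 fails, then $\mathcal O$ is not convex by Lemma 2, and Theorem 4 refutes the other three.

## 6 Outlook

Functional roles will need a different criterion. Consider the Horn ontology
$$\{A\equiv B_0\sqcap B_1,\quad\exists r.A\sqsubseteq A,\quad\exists r^-.A\sqsubseteq A,\quad\mathsf{func}(r)\}.$$
Every $r$-path of length $n$ whose nodes each carry one of $B_0,B_1$ generalizes $A\sqcap(\exists r.)^n\top$, and any two such paths together imply it. Convexity is therefore not sufficient in $\mathcal{SHIF}$.

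We have not determined exactly which convex ontologies admit polynomial *time* learning at unbounded depth. Theorem 7 gives a sufficient condition, and Theorem 5 shows that some condition is needed. We also leave open whether equivalence queries can restore polynomial time learning under an ontology that is not convex.

## A Proofs for Section 2

**Proof of Lemma 1.** For $A\in\Sigma$, put a type $t$ into $A$ if some element of type $t$ in some model of $\mathcal O$ satisfies $A$. For $r\in\Sigma$, add an *original* edge $r(t,t')$ if some $r$-edge in some model leads from an element of type $t$ to one of type $t'$. Finally, add $R(t,t')$ whenever a nonempty path of original $T$-edges leads from $t$ to $t'$ for some transitive $T\sqsubseteq^*R$. The original edges respect the RIs, so the result satisfies the RIs and the transitivity declarations.

We show by induction on $C\in\Gamma$ that $t$ satisfies $C$ iff $C\in t$. Only $\exists R.C$ needs an argument. If $\exists R.C\in t$, an element of type $t$ provides a suitable original edge. Conversely, let $R(t,t')$ hold with $C\in t'$. If the edge is original, its witness shows that $\exists R.C\in t$. Otherwise it comes from a $T$-path. As $\exists T.C\in\Gamma$ and $T$ is transitive, $\exists T.C$ propagates backwards along the path to $t$, and hence $\exists R.C\in t$.

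It follows that all CIs hold. Mapping elements to their types is a homomorphism from the $\Sigma$-reduct of any model to $\mathcal M_\Gamma$, which gives the last claim. ∎

**Proof of Lemma 2.** Convexity gives the entailed inclusions $C\sqsubseteq D_i$. Substituting them for the original CIs yields an equivalent $\mathcal{ELHI}_\bot$ ontology. Such an ontology is convex, because its models are closed under direct products and an ELIQ holds in a product iff it holds in every factor. The criterion amounts to polynomially many $\mathcal{ALCHI}$ subsumption tests. ∎

## B Proofs for Section 3

**Normal form.** Introduce a name $X_C$ for each $\mathcal{ELI}$ concept $C$ that occurs in $\mathcal O$, where $X_A=A$ for concept names. Add CIs expressing $X_\top\equiv\top$, $X_{C\sqcap D}\equiv X_C\sqcap X_D$ and $X_{\exists R.C}\equiv\exists R.X_C$. Replace $C\sqsubseteq D$ by $X_C\sqsubseteq X_D$ and $C\sqsubseteq\bot$ by $X_C\sqsubseteq\bot$.

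The result is a definitional extension of $\mathcal O$. *Unfolding* an atom $X_C(a)$ into a fresh copy of $C$ rooted at $a$ therefore translates membership queries, outputs and frontiers back to $\mathcal O$, with linear overhead.

Locality transfers to the new names. If $p$ is satisfiable and contained in $X_C$, then the depth-$\ell$ restriction of its unfolding is contained in $C$. That restriction is part of the unfolding of the depth-$\ell$ restriction of $p$.

**Facts (U1) and (U2).** Let $\alpha=A\sqsubseteq\exists R.B$ and $A\in\sigma$. Every element that satisfies $\sigma$ in a model of $\mathcal O$ has an $R$-successor that satisfies $\sigma\alpha$. This shows that $\sigma\alpha$ is a label, that the first condition of $\sigma\to_R\sigma\alpha$ holds, and that $\mathcal U_{\mathcal A}$ maps into every model of $\mathcal A$ and $\mathcal O$. The second condition holds by the definition of $\sigma\alpha$. Hence $\mathcal U_{\mathcal A}$ satisfies all CIs, and (U1) follows. Fact (U2) holds because $\sigma\subseteq\tau$ implies $\sigma\alpha\subseteq\tau\alpha$.

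**Proof of Lemma 3.** Let $h:q_T\to\mathcal U_{\mathcal A}$ map $x_0$ to $a$, and suppose that it misses an individual $c$. Since $c\neq a$ and $\mathcal A$ is connected, some role assertion involves $c$. Deleting it removes from $\mathcal U_{\mathcal A}$ only edges at $c$. So $h$ remains a homomorphism, contradicting minimality. Thus every such $h$ covers $\mathsf{ind}(\mathcal A)$, which proves the size bound.

For the second claim, compose a homomorphism $q_T\to\mathcal U_{\mathcal B}$ with the extension from (U2). The composition covers $\mathsf{ind}(\mathcal A)$, and the extension maps only individuals of $\mathcal B$ to individuals of $\mathcal A$. ∎

**Proof of Lemma 4.** Write $\mathcal F$ for $\mathcal F_k(q)$.

*Point 1.* Suppose that $h:q\to\mathcal U_{\mathcal F}$ maps $x_0$ to a tip. Extend $\pi$ by (U2). By Lemma 3, $\pi h$ permutes $\mathsf{var}(q)$. It is thus an injective endomorphism of the finite structure obtained by closing $q$ under the RIs, and so an automorphism that fixes $x_0$. After composing $h$ with its inverse, we may assume that $\pi h$ is the identity. By (U2), each $h(x)$ is then an individual $(x,\sigma_x,\delta_x)$ of $\mathcal F$.

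We show from the leaves upwards that $\delta_x=\circ$. The requirement $\delta_x$ cannot be a concept name, since $h(x)$ would not carry that name. If it is a child $y$, then $\delta_y=\circ$ by induction. The edge $R_y(h(x),h(y))$ must come from an assertion $R(h(x),h(y))\in\mathcal F$ with $R\sqsubseteq^*R_y$, but all these are blocked. Hence $\delta_{x_0}=\circ$, which contradicts $h(x_0)$ being a tip.

*Point 2.* We may assume that $p$ is saturated. Fix a homomorphism $g:p\to\mathcal U_q$ that preserves the root. For variables $z$ of $p$ with $g(z)\in\mathsf{var}(q)$, define by induction on the height of $g(z)$ in $q$:

- $z$ *meets* a concept name $A$ if $A(z)\in p$;
- $z$ *meets* a child $y$ of $g(z)$ if there is $R(z,z')\in p$ with $R\sqsubseteq^*R_y$, $g(z')=y$ and $z'$ full;
- $z$ is *full* if it meets all requirements of $g(z)$.

If $z$ is full, the subtree of $q$ at $g(z)$ maps to $(\mathcal U_p,z)$. As $p\not\subseteq_{\mathcal O}q$, the root of $p$ is not full.

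Let $\delta(z)=\circ$ if $z$ is full or $g(z)$ has positive level. Otherwise, let $\delta(z)$ be a requirement of $g(z)$ that $z$ does not meet. Put
$$h(z)=(g(z),\mathsf{lab}(z),\delta(z)).$$
This is a homomorphism from $p$ to $\mathcal F_\infty(q)$, the construction without a bound on levels. Concept atoms are preserved by Step 1. Role atoms are preserved because $g$ is a homomorphism, $p$ is saturated, and a blocked image of $R(z,z')$ would mean that $z$ meets $\delta(z)$. The root goes to a tip. If $p$ has depth at most $k$, the image lies in $\mathcal F$ and we are done.

Now let $\mathcal O$ be $(k-1)$-local. Before defining $h$, modify $p$ as follows. Add all names in $\mathsf{lab}(g(z))$ to every $z$ for which $g(z)$ has level at least $k$, and saturate again. Since $\mathcal U_q$ is a model, the new query is satisfiable and $g$ is still a homomorphism.

A variable that $g$ maps to level $0$ has distance at least $k$ from all variables to which names were added before saturating. By locality, applied to the query rerooted at this variable, it acquires no new name. So fullness is unchanged, and $h$ still maps the root to a tip.

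Every $z$ with $g(z)$ of level at least $k$ now has $h(z)=(g(z),\mathsf{lab}(g(z)),\circ)$. If $g(z)=u\alpha_1\cdots\alpha_m$ with $u$ of level $k$, redefine $h(z)$ to be $(u,\mathsf{lab}(u),\circ)\alpha_1\cdots\alpha_m$. The tree generated below $(u,\mathsf{lab}(u),\circ)$ in $\mathcal U_{\mathcal F}$ is a copy of the tree below $u$ in $\mathcal U_q$. We thus obtain a homomorphism $p\to\mathcal U_{\mathcal F}$, and (U1) applies. ∎

**Proof of Theorem 2.** Certain answers are preserved under ABox homomorphisms. By [Rossman, 2008], an FO formula that is preserved under homomorphisms between finite structures is equivalent, on finite structures, to a union of CQs. Let $\ell$ bound the number of variables in the CQs obtained in this way for the concepts in $\mathcal O$.

If $p\subseteq_{\mathcal O}C$ for such a concept $C$, then a sub-ABox of $p$ with at most $\ell$ individuals entails $C(x_0)$. If $p$ is satisfiable, closure under disjoint unions shows that the component of $x_0$ in this sub-ABox suffices. Hence $\mathcal O$ is $\ell$-local.

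For the second claim, take a satisfiable ELIQ $q_T$. Saturate it, delete role atoms as long as it stays positive for $q_T$, and keep the component of the root. The result $q$ is equivalent to $q_T$, minimal for $q_T$, and of size $O(|q_T|)$. By the projection $\pi$ and Lemma 4, the tips of $\mathcal F_{\ell+1}(q)$ define a frontier of polynomial size. ∎

## C Proofs for Section 4

**Proof of Lemma 5.** Let $\Sigma=\mathsf{sig}(\mathcal O)\cup\mathsf{sig}(q)$. Since $q$ has a model in which all other symbols are empty, every ELIQ that generalizes $q$ is a $\Sigma$-ELIQ.

For each $D\in\mathsf{cl}(q)$ with $q\subseteq_{\mathcal O}D$, put $\Gamma_D=\mathsf{cl}(\mathcal O)\cup\mathsf{cl}(D)$ and
$$\Theta_D=\{E\in\mathsf{cl}(D)\mid q\subseteq_{\mathcal O}E\text{ and }D\notin\mathsf{cl}(E)\}.$$
Take all pointed models $(\mathcal M_{\Gamma_D},t)$ with $t\cap\mathsf{cl}(D)=\Theta_D$. Such a $t$ is determined by its restriction to $\mathsf{cl}(\mathcal O)$, so there are at most $\kappa$ for each $D$. They are computable because $\mathcal{SHI}$ is decidable. As $D\notin\Theta_D$, each of them falsifies $D$, and hence $q$.

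Let $p$ generalize $q$. Among the $D\in\mathsf{cl}(q)$ with $q\subseteq_{\mathcal O}D$ and $p\not\subseteq_{\mathcal O}D$, which include $q$ itself, choose one with $\mathsf{cl}(D)$ minimal under inclusion. We claim that, for $E\in\mathsf{cl}(D)$,
$$p\subseteq_{\mathcal O}E\quad\text{iff}\quad E\in\Theta_D .$$

If $D\in\mathsf{cl}(E)$, then $D$ and $E$ have the same size. They are equal or differ only in outermost roles that are equivalent under $\sqsubseteq^*$. So they are equivalent, and both sides of the claim fail.

Otherwise $\mathsf{cl}(E)\subsetneq\mathsf{cl}(D)$. Then $q\subseteq_{\mathcal O}E$ implies $p\subseteq_{\mathcal O}E$ by the choice of $D$, and the converse follows from $q\subseteq_{\mathcal O}p$.

By the claim and (C), some $\Gamma_D$-type $t$ with $t\cap\mathsf{cl}(D)=\Theta_D$ admits $p$. By Lemma 1, $p$ holds in $(\mathcal M_{\Gamma_D},t)$. ∎

**Proof of Lemma 6.** *First choice.* Let $\Delta=\{f,L,L'\}$ and $\Psi=\bigsqcap_j\psi_j$. Put
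$$K=\Diamond_f(L\sqcap\Psi)\sqcap\Diamond_f(L'\sqcap\Psi),$$
$$Z=\Diamond_f\big(L\sqcap\Diamond_f(\psi_1\sqcap\Diamond_f(\psi_2\sqcap\dots\sqcap\Diamond_f(\psi_m\sqcap\Diamond_fL')\cdots))\big).$$

Let $u$ satisfy $K\sqcap\psi_j$, and let $v$ and $v'$ be its $f$-mates in $L\sqcap\Psi$ and $L'\sqcap\Psi$. To satisfy $Z$, match $L,\psi_1,\dots,\psi_{j-1}$ at $v$, then $\psi_j$ at $u$, and the rest at $v'$.

If $u$ is clean, the $f$-mate relation around it is the path $v,u,v'$ with loops. On this path, $L$ holds only at $v$ and $L'$ only at $v'$. A match of $Z$ walks from $v$ to $v'$, so it matches some $\psi_j$ at $u$.

*Second choice.* Let $\Delta=\{f,f_1,\dots,f_m\}$ and $Y_j=\Diamond_{f_j}\exists f^-.\psi_j$. Put
$$K=\bigsqcap_j\exists f.\Big(\exists f_j.\top\sqcap\bigsqcap_{l\ne j}Y_l\Big),\qquad\quad Z=\exists f.\bigsqcap_jY_j .$$

Let $u$ satisfy $K\sqcap\psi_j$, and let $v_j$ witness the $j$-th conjunct of $K$. Then $v_j$ is its own $f_j$-mate and has the $f$-predecessor $u$. So it also satisfies $Y_j$, and $u$ satisfies $Z$.

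If $u$ is clean, each of its $f$-successors corresponds to some conjunct $j$ of $K$. That successor has no $f_j$-mate but itself and no $f$-predecessor but $u$. It therefore satisfies $Y_j$ only if $u$ satisfies $\psi_j$. ∎

**Proof of Lemma 7.** By the minimality of $k$, every $D_j$ is satisfiable and $\mathcal O\not\models C\sqsubseteq D_2\sqcup\dots\sqcup D_k$. So there is a pointed model $\mathcal I_1$ of $\mathcal O$ that satisfies $C\sqcap D_1$ and none of $D_2,\dots,D_k$. There is also a pointed model $\mathcal I_0$ that satisfies $C\sqcap\neg D_1$.

Clearly $q\subseteq_{\mathcal O}p_w$. To build a model of $p_w$, delete from its tree all atoms that stem from copies of $C,D_1,\dots,D_k$, and keep the component of the root. This *skeleton* uses only fresh symbols. Identify each of its nodes with the point of a private pointed model of $\mathcal O$ in which the fresh symbols are empty. Use

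- $\mathcal I_1$ where $C\sqcap D_1$ was required,
- $\mathcal I_0$ at the $n$ weakened copies of $C$,
- a model of $D_j$ where a query (1) required $D_j$, and
- any model elsewhere.

Apart from the fresh symbols, the result is a disjoint union of models. It is thus a model of $\mathcal O$, and its root satisfies $p_w$. The same construction shows that $q$ is satisfiable.

The $e$-mates of the root are the root itself and one node $u_i$ for each conjunct $\Diamond_e(P_{i,w_i}\sqcap Z)$. The node $u_i$ falsifies $P$, because its only $a_{i,w_i}$-successor is the point of a copy of $\mathcal I_0$.

For each $i$, all $a_{i,1-w_i}$-successors of these $n+1$ nodes are points of copies of $\mathcal I_1$. So the root satisfies none of the queries (1). It is clean, and therefore falsifies $Z$. No $e$-mate of the root satisfies $P\sqcap Z$, and hence $p_w\not\subseteq_{\mathcal O}q$.

Finally, let $u$ satisfy $p_w\sqcap p_{w'}$ in a model of $\mathcal O$, where $w_i\ne w'_i$. For both $b\in\{0,1\}$, it has an $e$-mate $v_b$ in $P_{i,b}\sqcap Z$, and $v_b$ has an $a_{i,b}$-successor in $C$. If one of these two successors satisfies $D_1$, then the corresponding $v_b$ satisfies $P\sqcap Z$, and $u$ satisfies $q$.

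Otherwise each of them satisfies one of $D_2,\dots,D_k$. Then $u$ satisfies a query (1), and by $K$ also $Z$. It satisfies $P$ and is its own $e$-mate, so again it satisfies $q$. ∎

**Proof of Theorem 5.** Let
$$\mathcal O=\{A\sqsubseteq\exists r.(A\sqcap B_0)\sqcap\exists r.(A\sqcap B_1),\quad\exists r.A\sqsubseteq A\}.$$
For $w\in\{0,1\}^n$, let $C_w=\exists r.(B_{w_1}\sqcap\exists r.(B_{w_2}\sqcap\dots\sqcap\exists r.B_{w_n}))$. Take $K$ and $Z$ from the first choice in Lemma 6 for
$$\psi_j=(\exists r.)^n\big((\exists r^-.)^{n-j}B_0\sqcap(\exists r^-.)^{n-j}B_1\big),\qquad1\le j\le n .$$
Put
$$q=A\sqcap K\sqcap\Diamond_e(A\sqcap K\sqcap\Diamond_eZ),\qquad p_w=A\sqcap K\sqcap\Diamond_e(C_w\sqcap K\sqcap\Diamond_eZ).$$

Then $|q|=O(n^2)$ and $q\subseteq_{\mathcal O}p_w$. Attaching the infinite binary tree generated by $A$ to the root of $p_w$ gives a model of $\mathcal O$. In it, the root has two $e$-mates, and only the root itself satisfies $A$. Both mates are clean and satisfy no $\psi_j$, so neither satisfies $Z$. Hence $p_w$ generalizes $q$.

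A unique characterization of $q$ must thus contain, for each $w$, an example $(\mathcal A,a)$ that is negative for $q$ and positive for $p_w$. Consider the chase of $\mathcal A$, in which all added elements satisfy $A$. There, $a$ has an $e$-mate $b\in\mathsf{ind}(\mathcal A)$ in $C_w\sqcap K\sqcap\Diamond_eZ$. As the example is negative, $b$ does not satisfy $A$. Then no element on the path that witnesses $C_w$ does, so the path ends in some $c\in\mathsf{ind}(\mathcal A)$.

Suppose that two words which differ at position $j$ give the same pair $(b,c)$. Then $b$ satisfies $\psi_j$ and hence $Z$. So $a$ satisfies $A\sqcap K\sqcap\Diamond_eZ$ and, being its own $e$-mate, also $q$. This is a contradiction. Each example therefore serves at most $|\mathsf{ind}(\mathcal A)|^2$ words, and the bound follows. ∎

## D Proofs for Section 5

**Proof of Lemma 8.** Let $\Gamma=\mathsf{cl}(\mathcal O)\cup\mathsf{cl}(q)$. For $J\subseteq\{1,\dots,m\}$, put $p_J=\bigsqcap_{i\in J}p_i$ and
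$$\Theta_J=\{E\in\mathsf{cl}(q)\mid p_J\subseteq_{\mathcal O}E\}.$$
Let $T_J$ be the set of $\Gamma$-types $t$ that admit $p_J$ and satisfy $t\cap\mathsf{cl}(q)=\Theta_J$. Then $|T_J|\le\kappa$, and $T_J\neq\emptyset$ by (C).

Adding an index to $J$ either enlarges $\Theta_J$, or preserves $\Theta_J$ and replaces $T_J$ by a subset. Start with $J=\emptyset$, and add one index at a time as long as some index changes the pair $(\Theta_J,T_J)$. This stops after at most $\kappa(|\mathsf{cl}(q)|+1)$ steps.

For the final $J$, any $t\in T_J$ belongs to every $T_{J\cup\{i\}}$, so it admits every $p_i$. By Lemma 1, $t$ satisfies all $p_i$ in $\mathcal M_\Gamma$, and hence $q$. Thus $q\in t\cap\mathsf{cl}(q)=\Theta_J$. ∎

**Proof of Lemma 9.** Suppose that there is no such conjunction. For $W\subseteq V$ with $\bigsqcap W$ satisfiable, put
$$[W]=\{q\in V\mid\textstyle\bigsqcap W\subseteq_{\mathcal O}q\},$$
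so that $W\subseteq[W]$. Each such $W$ is either *heavy*, meaning $|[W]|>(1-\varepsilon)|V|$, or *light*, meaning $|[W]|<\varepsilon|V|$.

Some $\mathsf{cl}(\mathcal O)$-type admits at least $|V|/\kappa$ members of $V$. Their conjunction is satisfiable by Lemma 1, so a heavy set exists. Choose a heavy $W$ with $|[W]|$ as small as possible and, subject to this, with $m=|W|$ as small as possible. Put $p=\bigsqcap W$.

We first bound $m$. By the choice of $W$, the $m$ sets $W\setminus\{q'\}$ with $q'\in W$ are light. By Lemma 8, each member of $[W]$ lies in $[W\setminus\{q'\}]$ for at least $m-\kappa N$ choices of $q'$. Double counting gives
$$(m-\kappa N)(1-\varepsilon)\le m\varepsilon .$$
Hence $m\le2\kappa N$, and so $|\mathsf{cl}(p)|\le2\kappa N^2$.

At most one member of $[W]$ is equivalent to $p$, and the others generalize $p$. By Lemma 5, the latter can be divided into at most $2\kappa^2N^2=1/(4\varepsilon)$ sets $W'$, each of which holds in a single pointed model that falsifies $p$. For each of these sets, $\bigsqcap W'$ is satisfiable, $[W']\subseteq[W]$ and $W\not\subseteq[W']$. So $W'$ is light. It follows that
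$$(1-\varepsilon)|V|<|[W]|\le1+\frac{\varepsilon|V|}{4\varepsilon}=1+\frac{|V|}4 .$$
As $\varepsilon\le1/8$, this gives $|V|<8/5$, a contradiction. ∎

**Proof of Lemma 10.** Positivity is monotone, so one pass of minimization yields a minimal example. Let $(\mathcal A,a)$ be minimal, let $\mathcal B$ be the doubled ABox, and let $\mathcal B'$ be its minimization.

The ABox $\mathcal B$ is saturated and projects homomorphically to $\mathcal A$. The extended projection $\mathcal U_{\mathcal B}\to\mathcal U_{\mathcal A}$ preserves and reflects concept names, and every edge at the image of an element lifts to an edge at that element. Since $q_T$ is a tree, its match in $\mathcal U_{\mathcal A}$ lifts. Thus $(\mathcal B,(a,0))$ is positive.

The image of $\mathcal B'$ in $\mathcal A$ is positive as well. By minimality it contains every role assertion of $\mathcal A$, and hence every individual. Suppose that $\mathcal B'$ contained exactly one copy $(c,\lambda(c))$ of each individual $c$. Then $\lambda$ would change along the chosen assertion and along no other assertion of the cycle, which is impossible.

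So each round increases the number of individuals. By Lemma 3, there are at most $|\mathsf{var}(q_T)|$ rounds, each on an ABox of polynomial size. The final ABox is connected and has no cycle, so it is an ELIQ. The inclusions and projections compose to the required homomorphism. ∎

**Proof of Theorem 7, Points 1 and 2.** Every hypothesis $q$ is minimal for $q_T$, and in particular $q\subseteq_{\mathcal O}q_T$. If the loop stops, Point 2 of Lemma 4 shows that $q_T$ does not generalize $q$. So the output is equivalent to $q_T$.

Let $q'$ be the hypothesis that follows $q$. It maps to $(\mathcal F_k(q),b)$ for a tip $b$, so $q'\not\subseteq_{\mathcal O}q$ by Point 1 of Lemma 4. Composing with $\pi$ gives a homomorphism $g:q'\to\mathcal U_q$, whose image contains $\mathsf{var}(q)$ by Lemma 3. Thus $q'$ has at least as many variables as $q$.

If the numbers are equal, $g$ is a bijective homomorphism between the closures of $q'$ and $q$ under the RIs. It is not an isomorphism, since $q'\not\subseteq_{\mathcal O}q$. So the closure of $q'$ has fewer atoms.

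A hypothesis has at most $|q_T|$ variables, and its closure has $O(|q_T|\,|\Sigma|)$ atoms. The loop therefore runs $O(|q_T|^2|\Sigma|)$ times. By Lemma 10, each iteration takes time $\mathrm{poly}(|q_T|+|\Sigma|)\cdot2^{O(k)}$. ∎

**Proof of Lemma 11.** One direction holds because $\mathcal O\models\mathcal O_d$. For the other, assume $p\subseteq_{\mathcal O}q$.

For $x\in\mathsf{var}(p)$, let $p^x$ be the component of $x$ in the $\mathsf{sig}(\mathcal O)$-reduct of $p$, rooted at $x$. It has depth at most $2d$. If some $p^x$ is unsatisfiable, then $\mathcal O_d\models p^x\sqsubseteq\bot$ and we are done. Otherwise, closure under disjoint unions shows that $p$ is satisfiable and that, for all $\mathsf{sig}(\mathcal O)$-ELIQs $D$,
$$p,\mathcal O\models D(x)\quad\text{iff}\quad p^x\subseteq_{\mathcal O}D.\tag{2}$$

Obtain $p^+$ from $p$ by adding an atom $N_x(x)$ with a fresh name $N_x$ for each variable $x$. If the path from the root to $x$ has roles $R_1,\dots,R_m$, put
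$$E_{x,D}=\exists R_1.\cdots\exists R_m.(N_x\sqcap D).$$
Interpreting each $N_x$ as $\{x\}$ shows that $p^+\subseteq_{\mathcal O}E_{x,D}$ implies $p,\mathcal O\models D(x)$.

Apply (C) to $p^+$ and the $E_{x,D}$, where $D$ ranges over the finitely many inequivalent $\mathsf{sig}(\mathcal O)$-ELIQs of depth at most $d$. With (2), we obtain a model $\mathcal I$ of $\mathcal O$ and a homomorphism $h:p\to\mathcal I$ such that, for all these $x$ and $D$,
$$h(x)\in D^{\mathcal I}\quad\text{implies}\quad\mathcal O_d\models p^x\sqsubseteq D.\tag{3}$$

Build $\mathcal J$ from $p$ by attaching to each $x$ the tree unraveling, along roles and inverse roles, of the $\mathsf{sig}(\mathcal O)$-reduct of $\mathcal I$ from $h(x)$. Then close under the RIs. The natural map $\mathcal J\to\mathcal I$ is a two-way bisimulation for $\mathsf{sig}(\mathcal O)$, so $\mathcal J$ is a model of $\mathcal O$.

Hence $q$ maps to $(\mathcal J,x_0)$. In the tree attached to $x$, this match uses a finite initial part of depth at most $d$. That part is a $\mathsf{sig}(\mathcal O)$-ELIQ $D_x$ that holds at $h(x)$. So $q$ follows from $p$, the RIs, and the CIs $p^x\sqsubseteq D_x$. By (3), $p\subseteq_{\mathcal O_d}q$. ∎

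**Proof of Theorem 7, Point 3.** The target is satisfiable w.r.t. $\mathcal O_d$. Run Algorithm 1 with $k=d$ for the normal form of $\mathcal O_d$. The oracle uses $\mathcal O$, so we have to translate the membership queries.

Every example $(\mathcal A,a)$ that the algorithm asks is saturated. Let $p$ be the unraveling of the $\Sigma$-reduct of $\mathcal U_{\mathcal A}$ from $a$ up to depth $d$. For fixed $d$, this ELIQ can be computed in polynomial time.

If $q_T$ maps to $(\mathcal U_{\mathcal A},a)$, then it maps to $p$, and so $p\subseteq_{\mathcal O_d}q_T$. The converse holds because $\mathcal U_{\mathcal A}$ is a model of $\mathcal O_d$ in which $a$ satisfies $p$. By Lemma 11, the oracle's answer to $(p,x_0)$ is therefore the answer that the algorithm needs.

The algorithm ends with a hypothesis $q$ that is equivalent to $q_T$ under the normal form of $\mathcal O_d$. Output the unraveling $p$ for $(q,x_0)$. By the previous paragraph $p\subseteq_{\mathcal O_d}q_T$, and by (U1) $q_T\subseteq_{\mathcal O_d}p$. As $\mathcal O\models\mathcal O_d$, the output is equivalent to $q_T$ w.r.t. $\mathcal O$. ∎
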